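# A SHORT CONVERGENCE PROOF FOR THE TALMAN–VAN DER HEYDEN LINEAR COMPLEMENTARITY ALGORITHMS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Given $q\in R^n$ and $M\in R^{n\times n}$, the linear complementarity problem LCP$(q,M)$ asks for vectors $s$ and $z$ with

$$s=Mz+q, \tag{1.1}$$

$$s,z\ge 0, \tag{1.2}$$

$$z^Ts=0. \tag{1.3}$$

The problem is *feasible* if (1.1) and (1.2) can be satisfied. We write $e$ for a vector of ones.

The pivoting method of Lemke (1965) begins at $z=0$. Drawing on the fixed point methods of van der Laan and Talman (1981), Talman and Van der Heyden (1981) gave a family of algorithms that begin at any $z^0\ge0$. Under a nondegeneracy assumption, each ends at a solution or on an unbounded line. They proved two theorems about the second outcome. It cannot occur if LCP$(0,M)$ and LCP$(e,M)$ have only the zero solution, and it implies infeasibility if $M$ is copositive plus. Jones (1983) enlarged the class of problems on which these algorithms work. Kremers and Talman (1994) proposed a different algorithm with a free starting point.

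This paper gives a shorter proof of both theorems, for every member of the family, every $z^0\ge0$ and every positive scaling. Degenerate data are covered when ties are broken lexicographically. The proof rests on two observations. First, each algorithm is ordinary complementary pivoting in a slightly larger system, so its boundary rules and jumps need no separate termination argument. Second, every point visited satisfies

$$z^Tw\le ct,$$

where $t$ is the artificial variable, $w$ is the slack vector of Lemke's method and $c$ is a constant. This inequality replaces three arguments of the original paper: the case analysis showing that a final point is a solution, the derivation of the sign pattern along an unbounded line, and the coordinatewise analysis of that line's endpoint. Once it is available, the starting point and the choice of algorithm play no part in the proofs of the two theorems.

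Several ingredients are borrowed. The path argument and the algebra on a ray are those of Lemke (1965) [see also Cottle and Dantzig (1968)]. The idea of obtaining a free starting point from Lemke's method on a suitable system appears in Eaves (1978) and, for games, in von Stengel, van den Elzen and Talman (2002). Bounding a complementarity gap by a path parameter is familiar from interior point methods [see Kojima et al. (1991)]. Our contribution is the use of such a bound for these algorithms. The papers of Jones and of Kremers and Talman were available to us only in abstract, so our detailed comparison is with the 1981 proof. No result of these three papers is used.

Section 2 describes the path and proves the inequality. Section 3 proves the convergence theorems. Section 4 gives the pivoting system and removes the nondegeneracy assumption. Section 5 records some further consequences.

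## 2. Edges and Vertices of the Algorithm

Fix $z^0\ge0$ and a partition $I_1,\dots,I_k$ of $\{i:z^0_i>0\}$, with $k=0$ if $z^0=0$. Let $E$ be the $k\times n$ matrix with $E_{ji}=1$ for $i\in I_j$ and zeros elsewhere. Put $Z=\operatorname{diag}(z^0)E^T$, so that $Ze=z^0$. Fix also positive scaling vectors $d\in R^n$ and $g\in R^k$. The unscaled algorithms have $d=e$ and $g=e$.

We first recall the procedure of Talman and Van der Heyden. It visits points

$$z=z^0+x-Z\lambda,\qquad s=Mz+q,\qquad x\ge0,\quad 0\le\lambda\le e. \tag{2.1}$$

The coordinate $x_i$ is assigned the *infeasibility* $-s_i/d_i$, and $\lambda_j$ is assigned the infeasibility $(Es)_j/g_j$. Let $t_0$ be the largest infeasibility, leaving out those with $\lambda_j=1$. Along a *line* of the algorithm, $t_0>0$ and each coordinate of $(x,\lambda)$ stays in one of three states:

- it is zero, and its infeasibility is below $t_0$;
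- it is strictly between its bounds, and its infeasibility equals $t_0$;
- it is a $\lambda_j$ equal to 1, and its infeasibility exceeds $t_0$.

The algorithm starts at $(x,\lambda)=0$, passes from each line to the adjacent one, and stops when $t_0\le0$. The value of $t_0$ may jump when some $\lambda_j$ reaches or leaves 1.

We replace the function $t_0$ by a variable $t$. With $z$ and $s$ standing for the expressions in (2.1), consider the system

$$w=s+td,\qquad p=\mu-Es+tg,\qquad \rho=e-\lambda. \tag{2.2}$$

It has $m=n+2k$ independent equations in the $2m+1$ variables $(x,\lambda,\mu,w,p,\rho,t)$. Let $P$ be the polyhedron of its nonnegative solutions.

**Definition 2.1.** A point of $P$ is *complementary* if $x^Tw=\lambda^Tp=\mu^T\rho=0$. An edge is complementary if all its points are.

At a complementary point, $\lambda_j+\rho_j>0$ forces $p_j\mu_j=0$. Hence $p$ and $\mu$ are the positive and negative parts of $tg-Es$, and the point is determined by $(x,\lambda,t)$. The three states above show that every point of a line is complementary when we take $t=t_0$.

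**Lemma 2.1.** *Let $\kappa=\max_i z^0_i$ and $c=\kappa\, e^T(g+Ed)$. Every complementary point satisfies*

$$z\ge0,\qquad w=Mz+q+td\ge0,\qquad z^Tw\le ct. \tag{2.3}$$

*In particular, a complementary point with $t=0$ solves* LCP$(q,M)$.

*Proof.* We have $z=x+Z\rho\ge0$ and $Ew=\mu-p+t(g+Ed)$. Since $x^Tw=0$, $Z^T\le\kappa E$, $\rho^T\mu=0$ and $0\le\rho\le e$,

$$z^Tw=\rho^TZ^Tw\le\kappa\,\rho^TEw\le\kappa t\,\rho^T(g+Ed)\le ct.$$

If $t=0$, then $s=w\ge0$ and $z^Ts\le0$, which gives (1.1)–(1.3). ∎

To define the path we make the same assumption as Talman and Van der Heyden, that the linear system is nondegenerate. We need it only for $t>0$, and we remove it in Section 4.

**Nondegeneracy Assumption 2.1.** At a complementary point with $t>0$, at most $m+1$ variables vanish.

At a complementary vertex with $t>0$, exactly $m+1$ variables then vanish. So exactly one of the $m$ pairs $(x_i,w_i)$, $(\lambda_j,p_j)$, $(\mu_j,\rho_j)$ has both members zero. The edges at the vertex are obtained by raising one vanishing variable. Such an edge is complementary precisely when that variable belongs to the doubly zero pair. Thus the vertex lies on exactly two complementary edges.

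The points of $P$ with $x=0$ and $\lambda=\mu=0$ form a complementary edge containing all large values of $t$. We call it the *initial ray*. The *path* descends this ray, leaves each vertex by the complementary edge on which it did not arrive, and stops if $t=0$.

This is the path of Talman and Van der Heyden. Indeed, inside one of its edges exactly one member of each pair is positive, and there are two possibilities.

a. Some $w_i$ or some $p_j-\mu_j$ vanishes. Then $t=t_0$, each coordinate is in one of the three states, and the edge is a line of their algorithm.

b. None of these vanishes. Then $x=0$ and $\lambda\in\{0,1\}^k$, so $z$ is fixed. If $\lambda=0$, the edge is the initial ray. Otherwise $t$ runs between $\max(t_0,0)$ and $\min\{(Es)_j/g_j:\lambda_j=1\}$. This is their jump in $t_0$, cut off at zero.

Contracting the edges of the second kind therefore leaves their sequence of lines. In their notation, $y=(x,\lambda)$, $t^+=(w,p-\mu)$ and $f=(d,g)$.

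## 3. Convergence

Call a half-line of complementary points an *escape ray* if $t>0$ on it and $z$ is not constant. Every unbounded line of the algorithm contains an escape ray, whether or not the path reaches that line.

**Lemma 3.1.** *Under Assumption 2.1, the path ends after finitely many edges, either at a solution or in an escape ray.*

*Proof.* No vertex is visited twice, since the first one to be repeated would lie on three complementary edges. So the path ends either with $t=0$, where Lemma 2.1 gives a solution, or in an unbounded edge other than the initial ray.

On such an edge $t>0$, and $\lambda$ is constant because it is bounded. If $z$ were constant, then $x$ and $s$ would be constant too, and $t$ would tend to infinity. Eventually $w>0$ and $p>0$, which forces $x=0$ and $\lambda=0$, and hence $\mu=0$. The edge would then be the initial ray. ∎

The rest of this section uses only (2.3). Along an escape ray, write the values of $z$, $w$ and $t$ as $(z,w,t)+\theta(u,v,\tau)$ with $\theta\ge0$. Then

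$$u,v,\tau\ge0,\qquad u\ne0,\qquad v=Mu+\tau d, \tag{3.1}$$

and $(z+\theta u)^T(w+\theta v)\le c(t+\theta\tau)$ for all $\theta\ge0$. Letting $\theta\to\infty$ and comparing first the quadratic and then the linear terms, we obtain

$$u^Tv=0,\qquad u^Tw+z^Tv\le c\tau. \tag{3.2}$$

**Theorem 3.1.** *If* LCP$(0,M)$ *and* LCP$(d,M)$ *have only the zero solution, then there is no escape ray. In particular, for every $q$ and every $z^0\ge0$, all lines of the algorithm are bounded.*

*Proof.* By (3.1) and (3.2), $u$ is a nonzero solution of LCP$(\tau d,M)$. So either $\tau=0$ and $u$ solves LCP$(0,M)$, or $\tau>0$ and $u/\tau$ solves LCP$(d,M)$. Both are excluded. ∎

**Theorem 3.2.** *Let $M$ be copositive plus; that is, for all $a\ge0$ we have $a^TMa\ge0$, with equality only if $(M+M^T)a=0$. If there is an escape ray, and in particular if the algorithm has an unbounded line, then* LCP$(q,M)$ *is infeasible.*

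*Proof.* In $0=u^Tv=u^TMu+\tau d^Tu$ both terms are nonnegative, and $d^Tu>0$. Hence $\tau=0$ and $u^TMu=0$. The inequality in (3.2) now reads

$$z^T(M+M^T)u+q^Tu+t\,d^Tu\le0. \tag{3.3}$$

Since $(M+M^T)u=0$ and $t>0$, we get $q^Tu<0$. Also $M^Tu=-Mu=-v\le0$. Therefore $u^T(Mz'+q)<0$ for every $z'\ge0$, so $Mz'+q\ge0$ is impossible. ∎

## 4. Implementation

With $q^0=Mz^0+q$, system (2.2) is

$$\begin{bmatrix}w\\p\\\rho\end{bmatrix}=
\begin{bmatrix}M&-MZ&0\\-EM&EMZ&I\\0&-I&0\end{bmatrix}
\begin{bmatrix}x\\\lambda\\\mu\end{bmatrix}+
\begin{bmatrix}q^0\\-Eq^0\\e\end{bmatrix}+
t\begin{bmatrix}d\\g\\0\end{bmatrix}. \tag{4.1}$$

The path is thus computed by Lemke's pivot rule with covering vector $(d,g,0)$. A jump in $t_0$ is one ordinary pivot.

Lemke's convergence theorem cannot simply be quoted for (4.1), because the enlarged matrix need not inherit copositivity. For example, take the positive semidefinite matrix $M=bb^T$ with $b=(1,-2)^T$, and let $z^0=(3,1)^T$ and $k=1$. The diagonal entry $EMZ$ is then $-1$. Lemma 2.1 avoids this difficulty by returning to the original matrix.

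Degeneracy is handled in the standard way. Add $(\varepsilon,\varepsilon^2,\dots,\varepsilon^m)^T$ to the constant column of (4.1). In any basis, each basic variable becomes a nonzero polynomial in $\varepsilon$, and so has a fixed nonzero sign for all small $\varepsilon>0$. Hence the perturbed system satisfies Assumption 2.1, and its path runs through a sequence of bases that does not depend on $\varepsilon$. This is the sequence produced by the lexicographic rule.

The argument of Lemma 3.1 shows that the perturbed path ends either with $t=0$ or in an unbounded edge on which $z$ is not constant. Now let $\varepsilon\to0$. The last basic solution tends to a complementary point of $P$. If $t=0$ there, that point is a solution by Lemma 2.1. Otherwise the path ended in an unbounded edge. The direction of this edge does not depend on $\varepsilon$, so the limit point is the origin of an escape ray in $P$.

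Theorems 3.1 and 3.2 did not use nondegeneracy, so we have proved the following.

**Corollary 4.1.** *With the lexicographic rule, the algorithm stops after finitely many pivots for all $q$, $M$ and $z^0\ge0$. Under the hypothesis of Theorem 3.1, it finds a solution. If $M$ is copositive plus, it finds a solution or a certificate of infeasibility.*

## 5. Concluding Remarks

Relations (3.1) and (3.2) also carry two other classical results on Lemke's method over to an arbitrary starting point. We claim no priority for these extensions, which may overlap with Jones (1983).

The first concerns a condition of the kind introduced by Eaves (1971) and Garcia (1973). Suppose that LCP$(d,M)$ has only the zero solution. Suppose also that each nonzero solution $u$ of LCP$(0,M)$ admits a vector $a\ne0$ with $0\le a\le u$ and $0\le-M^Ta\le Mu$. On an escape ray $\tau=0$, so (3.2) gives $u^Tw=z^Tv=0$. Hence $a^Tw=a^TMz=0$, and $a^Tq=-t\,a^Td<0$. As $M^Ta\le0$, the problem is infeasible.

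The second concerns copositive matrices [see Cottle, Pang and Stone (1992) for the case $z^0=0$]. If $a^TMa\ge0$ for all $a\ge0$, the proof of Theorem 3.2 remains valid through (3.3). The vector $u$ then minimizes $a^TMa$ over $a\ge0$, so $(M+M^T)u\ge0$, and (3.3) again gives $q^Tu<0$. The lexicographic algorithm therefore finds a solution whenever $M$ is copositive and $q^Tu\ge0$ for every solution $u$ of LCP$(0,M)$.

Finally, Talman and Van der Heyden raise the possibility of other directions toward the boundary. Our convergence arguments for (4.1) use only that $Z\ge0$, $E\ge0$, $Ze=z^0$ and $Z^T\le\kappa E$ for some $\kappa\ge0$. Corollary 4.1 thus remains true for any decomposition of $z^0$ into nonnegative columns, overlapping or not, provided each row of $E\ge0$ is positive on the support of the corresponding column.
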